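# A runtime dichotomy for generalized N-body problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized $N$-body problem asks, for every query point, for nested sums, minima and maxima of a function of the distances within a tuple of data points. Dual-tree runtime analysis covers tuples of size two. We treat tuples of every fixed size and determine which sequences of operators can be approximated in near-linear time on data of bounded intrinsic dimension. Delete the innermost operator. If what remains is a string of minima, or a string of sums followed by a string of maxima, then one algorithm handles *every* kernel in time $N\,\mathrm{polylog}(N\Delta)$, where $\Delta$ is the aspect ratio. For every other sequence, the Strong Exponential Time Hypothesis rules out any exponent below two, even for equally spaced points on a line. The classification extends to all power sums. For sums of products of pairwise factors, such as $n$-point correlation functions, we obtain deterministic $O(N)$ time from any cover tree, regardless of its imbalance and of the aspect ratio.

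## 1. Generalized N-body problems

Many statistics are defined by nested loops over a dataset. The nearest neighbor distance of a point $q$ is $\min_y d(q,y)$, and its kernel density is $\sum_y \mathcal K(d(q,y))$. The $n$-point correlation function sums over $n$-tuples. A clustering objective minimizes, over a tuple of centers, a sum or maximum over the data. With $N$ queries and $k$ nested loops, direct evaluation costs $N^{k+1}$.

Gray and Moore (2001) and Gray (2003) proposed to treat such computations as one class, the generalized $N$-body problems, and to solve them by traversing several trees at once. For pairs this program has a runtime theory. Ram et al. (2009) analyzed dual-tree algorithms on the cover trees of Beygelzimer et al. (2006). Curtin et al. (2015) gave a bound for any such algorithm, into which one inserts a problem-specific bound on the largest reference set $R^*$. Their bound also contains a tree imbalance term, which can be quadratic. Elkin and Kurlin (2022a,b) exposed gaps in the earlier analyses, and their replacement still has an imbalance term.

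Much less is known for larger tuples. Tree codes exist for $n$-point correlations (Moore et al., 2001; Zhang and Pen, 2005) and for multibody potentials (Lee et al., 2012). Philcox and Slepian (2022) compute basis coefficients of correlation functions in quadratic time, or by Fourier transforms on a grid. We know of no worst-case near-linear bound for general kernels of arbitrary order, and of no description of where such bounds must fail.

We show that the boundary is determined by the sequence of operators. Call this sequence the *word* of the problem, and read it from the outside in. The words that can be approximated in near-linear time for all kernels are

$$\min\cdots\min\;\square\qquad\text{and}\qquad\textstyle\sum\cdots\sum\,\max\cdots\max\;\square ,$$

where $\square$ is any operator and each string may be empty. For these words nothing remains to be proved about the individual problem. All other words are hard under the Strong Exponential Time Hypothesis (SETH). For example, $\sum\max\min$ is easy, while $\max\sum\min$ and $\sum\min\min$ are hard.

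Section 2 fixes the definitions. Section 3 introduces the shape of a tuple and proves the geometric lemma behind the algorithm. Sections 4 and 5 prove the two halves of the dichotomy. Section 6 removes all logarithms for $n$-point correlations and multibody potentials, and Section 7 gives further applications.

## 2. Preliminaries

Throughout, $(S,d)$ is a metric space with $N\ge2$ points. Its aspect ratio $\Delta$ is its largest distance divided by its smallest nonzero distance. Table 1 collects the notation.

| Symbol | Description |
|---|---|
| $\bigoplus^p$ | Power sum with exponent $p$ |
| $a\approx_\epsilon b$ | $a\le(1+\epsilon)b$ and $b\le(1+\epsilon)a$ |
| $x^s$ | Cover tree ancestor of the point $x$ at scale $s$ |
| $\lambda$ | Doubling constant of $S$ |
| $s_t(x,y)$ | Scale at which $x$ and $y$ separate, at precision $t$ |
| $\mathrm{addr}_t,\ \mathrm{sh}_t$ | Address of a pair, shape of a tuple |

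*Table 1: Notation.*

### 2.1 Operators and approximation

For finitely many values $v_w\in[0,\infty]$ and $0<p<\infty$, put $\bigoplus^p_w v_w=(\sum_w v_w^p)^{1/p}$. Put $\bigoplus^\infty=\max$. For $0<p\le\infty$, put $\bigoplus^{-p}_w v_w=1/\bigoplus^p_w(1/v_w)$. Thus $\sum$, $\max$ and $\min$ have exponents $1$, $\infty$ and $-\infty$.

We use the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$. Each operator is monotone and homogeneous, and may be evaluated in groups. Its *neutral value*, which is also its value on an empty family, is $0$ for $p>0$ and $\infty$ for $p<0$.

**Definition 1.** A *generalized $N$-body problem* consists of a *word* $(p_1,\dots,p_k)$ of nonzero exponents and a *kernel* $f$, which is an arbitrary function from arrays of nonnegative numbers to $[0,\infty]$. Given nonempty sets $S_0,\dots,S_k\subseteq S$, the task is to compute

$$F_d(x_0)=\bigoplus^{p_1}_{x_1\in S_1}\cdots\bigoplus^{p_k}_{x_k\in S_k} f\big((d(x_i,x_j))_{0\le i<j\le k}\big)\qquad\text{for all }x_0\in S_0 .$$

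**Definition 2.** Let $0<\epsilon<1$. A list $(\hat F(q))_{q\in S_0}$ is an *$\epsilon$-solution* if there is a symmetric function $\tilde d\approx_\epsilon d$ on $S\times S$ such that $\hat F(q)\approx_\epsilon F_{\tilde d}(q)$ for all $q\in S_0$.

If $f$ is a fixed formula in the distances that uses positive constants, sums, products, quotients, powers, minima and maxima, then an $\epsilon$-solution has relative error $O(\epsilon)$. If $f$ tests whether distances lie in given ranges, then a test can come out wrong only for a distance within a factor $1+\epsilon$ of an endpoint.

**Definition 3.** A word is *tame* if $p_1,\dots,p_{k-1}$ all have the same sign and, among them, no infinite exponent precedes a finite one. There is no condition on $p_k$.

Over $\{\sum,\min,\max\}$, the tame words are the ones displayed in Section 1.

We charge unit time for evaluating a distance or the kernel, for arithmetic including powers, and for rounding to a power of a constant. The numerical steps never subtract, so real arithmetic is only a convenience. The lower bound is for the word RAM.

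### 2.2 The cover tree

A cover tree on $S$ has sets $C_s\subseteq C_{s-1}\subseteq S$ for all integers $s$. For large $s$ the set $C_s$ is one point, and for small $s$ it is $S$. Distinct points of $C_s$ are more than $2^s$ apart. Each point of $C_{s-1}$ has a parent in $C_s$ within distance $2^s$, and a point of $C_s$ is its own parent.

A *node* is a point of $C_s$ together with its scale $s$. The ancestor of $x\in S$ at scale $s$ satisfies $d(x,x^s)\le2^{s+1}$. The *cell* of a node $u$ of scale $s$ is $\{x:x^s=u\}$. We also regard single points as cells of scale $-\infty$. The *explicit* tree stores only the leaves and the nodes with at least two children.

### 2.3 Doubling constant

The doubling constant $\lambda$ is the least number such that every ball of $S$ is covered by $\lambda$ balls of half its radius. A set with expansion constant $c$ has $\lambda\le c^4$ (Gupta et al., 2003, Proposition 1.2). Our bounds therefore apply whenever $S$ has bounded expansion constant.

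Covering by balls of radius $2^{s-1}$ gives the *packing bound*: for $\rho\ge1$, a ball of radius $\rho2^s$ contains at most $\lambda^{1+\lceil\log_2\rho\rceil}$ points of $C_s$. In particular, a node has at most $\lambda^2$ children.

We treat the word, $\lambda$ and $\epsilon$ as constants. The notation $\tilde O$ hides a power of $\log(N\Delta)$ whose exponent depends only on the word. By the packing bound, cover tree insertion inspects $O(1)$ nodes on each of $O(\log 2\Delta)$ scales, so a cover tree can be built in $\tilde O(N)$ time.

## 3. Tuple shapes

A multi-tree traversal stops at a combination of nodes when it can treat all tuples below it alike. Beyond pairs, there can be too many such combinations. Take $S=\{1,\dots,N\}$ and the indicator kernel of

$$d(x_0,x_1)\le\tfrac32,\qquad d(x_2,x_3)\le\tfrac32,\qquad d(x_0,x_2)\ge N/4 .$$

There are $\Omega(N^2)$ tuples $(3a,3a+1,3b,3b+1)$ with $|a-b|\ge N/9$, and the kernel is $1$ on all of them. A product of four sets that contains two of them also contains a tuple with kernel $0$. So $\Omega(N^2)$ products are needed if the kernel is to be constant on each. This remains true when the distances are perturbed by any factor below $4/3$.

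We will instead group tuples by the positions of their points relative to one another.

Fix $\eta>0$ with $(1+\eta)^{k+1}\le1+\epsilon$. For $0\le t\le k$, define radii by

$$\rho_0=4+4/\eta,\qquad \rho_{t+1}=4\rho_t+20 .$$

Two nodes of scale $s$ are *$t$-near* if their distance is at most $\rho_t2^s$. Their parents are then within $(\rho_t+4)2^s\le\rho_t2^{s+1}$ of each other, so they are $t$-near as well.

For $x\ne y$, let $s_t(x,y)$ be the largest $s$ for which $x^s$ and $y^s$ are not $t$-near. Put $s_t(x,x)=-\infty$. For finite $s=s_t(x,y)$, the triangle inequality at scales $s$ and $s+1$ gives

$$(\rho_t-4)2^s<d(x,y)\le(2\rho_t+8)2^s. \tag{1}$$

Hence only $O(\log2\Delta)$ scales occur.

For $x\neq y$ and $s=s_0(x,y)$, let $\tilde d(x,y)$ be $d(x^s,y^s)$ rounded down to a power of $1+\eta$. Put $\tilde d(x,x)=0$. The numbers $d(x,y)$ and $d(x^s,y^s)$ differ by at most $4\cdot2^s$, and both exceed $4\cdot2^s/\eta$. So $\tilde d$ is within a factor $(1+\eta)^2$ of $d$. It is symmetric, and it is the function that our algorithms use in Definition 2.

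The *interaction list* $\Lambda_t(u)$ of a node $u$ lists, in a fixed order, the nodes of the same scale that are not $t$-near $u$ but whose parents are $t$-near the parent of $u$. It has $O(1)$ entries by the packing bound. Moreover, $s_t(x,y)=s$ if and only if $y^s\in\Lambda_t(x^s)$.

The nodes $t$-near $u$, and the nodes of $\Lambda_t(u)$, are children of nodes $t$-near the parent of $u$. One downward pass therefore computes all the lists and a table of all ancestors, on the scales that occur, in $\tilde O(N)$ time.

**Definition 4.** The *$t$-address* of $y$ from $x$ is

$$\mathrm{addr}_t(x,y)=\big(s,\ \text{position of }y^s\text{ in }\Lambda_t(x^s),\ \mathrm{addr}_{t-1}(x,y)\big),\qquad s=s_t(x,y).$$

Here $\mathrm{addr}_{-1}=\tilde d$, and the position is $0$ when $x=y$. We call $s$ the *scale* of the address. The *$t$-shape* of $\bar x=(x_0,\dots,x_m)$ is the array $\mathrm{sh}_t(\bar x)=(\mathrm{addr}_t(x_i,x_j))_{i\ne j}$.

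There are $\tilde O(1)$ candidate shapes. We enumerate all of them, whether or not a tuple realizes them. The shape of a given tuple is computed in constant time. A $(t+1)$-shape determines the $t$-shape, and a $0$-shape determines all rounded distances in the tuple.

**Lemma 1.**

*(a) If $s=s_t(x,y)$ is finite, $x'^{\,s}=x^s$ and $y'^{\,s}=y^s$, then $\mathrm{addr}_t(x',y')=\mathrm{addr}_t(x,y)$.*

*(b) For a point $x$ and an address $\alpha$ of scale $s$, the set $\{y:\mathrm{addr}_t(x,y)=\alpha\}$ is empty or a cell of scale $s$. It can be found in constant time.*

**Proof.** In (a), the first two components agree because $y'^{\,s}=y^s$ lies in $\Lambda_t(x^s)=\Lambda_t(x'^{\,s})$. For $t=0$, the third agrees by the definition of $\tilde d$. For $t>0$, we have $s_{t-1}(x,y)\ge s$ because $\rho_{t-1}<\rho_t$. The ancestors therefore agree at that scale too, and induction applies.

In (b), if $s=-\infty$ the set is contained in $\{x\}$. Otherwise the first two components of $\alpha$ confine it to one cell of scale $s$. By (a), it is all of that cell or empty. Testing one point of the cell decides which. ∎

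The next lemma says that a finer address of $y$ from $x$ tells us how $y$ appears to every point that is, in scale, at least as close to $x$ as to $y$.

**Lemma 2.** *Suppose that $\mathrm{addr}_{t+1}(x,y)=\mathrm{addr}_{t+1}(x,y')$ and $s_t(x,w)\le s_t(y,w)$. Then $\mathrm{addr}_t(y',w)=\mathrm{addr}_t(y,w)$ and $\mathrm{addr}_t(w,y')=\mathrm{addr}_t(w,y)$.*

**Proof.** If $y=x$, then $y'=x$ and there is nothing to prove. Otherwise $s'=s_{t+1}(x,y)$ is finite, and $y$ and $y'$ have the same ancestor at scale $s'$. The scale $s=s_t(y,w)$ is also finite, since $s=-\infty$ would force $x=w=y$. By (1),

$$(\rho_{t+1}-4)2^{s'}<d(x,y)\le d(x,w)+d(w,y)\le(4\rho_t+16)2^s=(\rho_{t+1}-4)2^s .$$

So $s'<s$, and hence $y'^{\,s}=y^s$. Apply Lemma 1(a) to both ordered pairs. ∎

We can now describe all the ways to extend a tuple by one point into a prescribed shape. They form a single cell, and one coordinate of the tuple suffices to look it up.

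**Lemma 3.** *Let $\sigma$ be a $t$-shape for $(m+2)$-tuples. There is an index $i(\sigma)\le m$ with the following property. For each $(t+1)$-shape $\tau$ for $(m+1)$-tuples, we can compute in $\tilde O(N)$ time a map $W_{\sigma\tau}$ that assigns to each point a cell or the empty set, such that*

$$\{w\in S:\mathrm{sh}_t(\bar x,w)=\sigma\}=W_{\sigma\tau}(x_{i(\sigma)})\qquad\text{whenever }\mathrm{sh}_{t+1}(\bar x)=\tau .$$

**Proof.** For $j\le m$, let $r_j$ be the scale of the entry $\sigma_{j,m+1}$. Let $i=i(\sigma)$ minimize $r_j$.

If $\sigma$ disagrees with the $t$-shape that $\tau$ determines on the indices $0,\dots,m$, take $W_{\sigma\tau}$ to be empty everywhere. Otherwise, for $\bar x$ of shape $\tau$, the condition $\mathrm{sh}_t(\bar x,w)=\sigma$ is equivalent to

$$\mathrm{addr}_t(x_j,w)=\sigma_{j,m+1}\quad\text{and}\quad\mathrm{addr}_t(w,x_j)=\sigma_{m+1,j}\qquad\text{for all }j\le m. \tag{2}$$

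Given $z\in S$, put $y_i=z$. For $j\ne i$, use Lemma 1(b) to choose $y_j$ with $\mathrm{addr}_{t+1}(z,y_j)=\tau_{ij}$. If some choice is impossible, then no tuple of shape $\tau$ has $x_i=z$, and we put $W_{\sigma\tau}(z)=\emptyset$. Otherwise let $W_{\sigma\tau}(z)$ be the set of $w$ that satisfy (2) with $\bar y$ in place of $\bar x$.

Suppose that $\bar x$ has shape $\tau$ and $x_i=z$. Then $x_j$ and $y_j$ have the same $(t+1)$-address from $z$. If $w$ satisfies (2) for $\bar x$, then $s_t(z,w)=r_i\le r_j=s_t(x_j,w)$ for every $j$. By Lemma 2, $w$ satisfies (2) for $\bar y$. Exchanging $x_j$ and $y_j$ in this argument gives the converse. This proves the displayed identity.

By Lemma 1(b), a nonempty $W_{\sigma\tau}(z)$ lies in a known cell $U$ of scale $r_i$. If $r_i=-\infty$, this cell is one point. Otherwise the points of $U$ share their ancestors at every scale $r_j\ge r_i$. By Lemma 1(a), either all of them satisfy (2) for $\bar y$ or none does. So $W_{\sigma\tau}(z)$ is $U$ or empty, and one test decides which. ∎

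## 4. General runtime bound

We remove the variables one at a time, starting with the innermost. The intermediate functions have several arguments and are too large to tabulate, so we represent them by terms.

**Definition 5.** A *$t$-term* in $x_0,\dots,x_m$ is a function

$$T(\bar x)=v\cdot\mathbf 1[\mathrm{sh}_t(\bar x)=\sigma]\cdot\prod_{j=0}^m g_j(x_j),$$

where $v\in[0,\infty]$, $\sigma$ is a $t$-shape, and each $g_j:S\to[0,\infty)$ is stored as a table.

A term takes $O(N)$ space and is evaluated in constant time.

**Lemma 4.** *Let $T$ be a $t$-term in $x_0,\dots,x_m,w$, let $S'\subseteq S$, and let $0<p\le\infty$. In $\tilde O(N)$ time we can compute $\tilde O(1)$ many $(t+1)$-terms with disjoint supports whose maximum is*

$$\bar x\mapsto\textstyle\bigoplus^p_{w\in S'}T(\bar x,w).$$

*If $p<\infty$ and this value is positive and finite at $\bar x$, we can then draw $w\in S'$ with probability proportional to $T(\bar x,w)^p$ in $\tilde O(1)$ time.*

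**Proof.** For each cell $U$, let $b(U)=\bigoplus^p_{w\in U\cap S'}g_{m+1}(w)$, and let $b(\emptyset)=0$. One upward pass computes these numbers. By Lemma 3, for $\bar x$ of $(t+1)$-shape $\tau$,

$$\bigoplus^p_{w\in S'}T(\bar x,w)=v\cdot b\big(W_{\sigma\tau}(x_{i(\sigma)})\big)\prod_{j=0}^m g_j(x_j).$$

The new factor can be absorbed into the table $g_{i(\sigma)}$. This gives one term for each $\tau$.

To sample, start at the cell $W_{\sigma\tau}(x_{i(\sigma)})$. Repeatedly move to a child cell $U$, chosen with probability proportional to $b(U)^p$. A single point is reached in $O(\log2\Delta)$ steps. ∎

The innermost operator is special. On each shape, its result is an aggregate of just $k$ numbers, each of which depends on one point. We can afford to enumerate their approximate values, whatever the operator is.

**Lemma 5.** *For any exponent $p_k$, define*

$$G(x_0,\dots,x_{k-1})=\textstyle\bigoplus^{p_k}_{x_k\in S_k}f\big((\tilde d(x_i,x_j))_{i<j}\big).$$

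*In $\tilde O(N)$ time we can compute $\tilde O(1)$ many $1$-terms with disjoint supports whose maximum $\hat G$ satisfies $\hat G\approx_\eta G$ everywhere.*

**Proof.** Write $p=p_k$, and let $f_\sigma$ be the value of the kernel on the rounded distances of the $0$-shape $\sigma$. For a $1$-shape $\tau$ and $0\le i<k$, put

$$G_{\tau i}(z)=\bigoplus^p_{\sigma:\,i(\sigma)=i}\ \ \bigoplus^p_{w\in S_k\cap W_{\sigma\tau}(z)}f_\sigma .$$

These tables are computed from the number of points of $S_k$ in each cell. For $\bar x$ of shape $\tau$, Lemma 3 shows that the sets $W_{\sigma\tau}(x_{i(\sigma)})$ partition $S$ as $\sigma$ varies. Therefore

$$G(\bar x)=\textstyle\bigoplus^p_{0\le i<k}G_{\tau i}(x_i). \tag{3}$$

Each $G_{\tau i}(z)$ aggregates at most $M=\tilde O(N)$ numbers, all taken from the list $(f_\sigma)$. Such an aggregate is $0$, or $\infty$, or within a factor $M^{1/|p|}$ of one of the $f_\sigma$. Round it down to a power of $1+\eta$, leaving $0$ and $\infty$ unchanged, and call the result $\hat G_{\tau i}(z)$. Since there are $\tilde O(1)$ shapes $\sigma$, the table $\hat G_{\tau i}$ takes only $\tilde O(1)$ values.

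For each $\tau$ and each choice $v_0,\dots,v_{k-1}$ of these values, form the term

$$\Big(\textstyle\bigoplus^p_i v_i\Big)\cdot\mathbf 1[\mathrm{sh}_1(\bar x)=\tau]\cdot\prod_i\mathbf 1[\hat G_{\tau i}(x_i)=v_i].$$

Every tuple satisfies the indicators of exactly one term. The error bound follows from (3) by monotonicity and homogeneity. ∎

**Theorem 1.** *For every tame word and every kernel, an $\epsilon$-solution can be computed in $\tilde O(N)$ time with probability at least $1-1/N$. The algorithm is deterministic if $p_1=\dots=p_{k-1}$. It uses the kernel only as a black box, and its runtime bound does not depend on the kernel.*

**Proof.** Replacing $f$ by $1/f$ and negating all exponents replaces $F$ by $1/F$. So we may assume that $p_1,\dots,p_\ell$ are positive and finite and that $p_{\ell+1}=\dots=p_{k-1}=\infty$, for some $0\le\ell\le k-1$.

Put $H_{k-1}=\hat G$ and $H_{j-1}=\bigoplus^{p_j}_{x_j\in S_j}H_j$. Then $H_0\approx_\eta F_{\tilde d}$. It suffices to find $H_0(q)$ within a factor $(1+\eta)^{\ell}$ for every query $q$.

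*A coarse approximation.* Let $\mathcal T_{k-1}$ be the family of terms from Lemma 5. Obtain $\mathcal T_{j-1}$ by applying Lemma 4, with $S_j$ and $p_j$, to each term of $\mathcal T_j$. This takes $\tilde O(N)$ time, and each family has size $n_j=\tilde O(1)$. Put $U_j=\max_{T\in\mathcal T_j}T$. By construction, $U_{j-1}=\max_{T\in\mathcal T_j}\bigoplus^{p_j}_{x_j}T$. Hence

$$U_{j-1}\le\textstyle\bigoplus^{p_j}_{x_j}U_j\le n_j^{1/p_j}\,U_{j-1}.$$

Both inequalities are equalities when $p_j=\infty$. Downward induction on $j$ gives

$$H_\ell=U_\ell,\qquad U_j\le H_j\le R\,U_j\ \text{ for all }j,\qquad\text{where } R=\prod_{j=1}^{\ell} n_j^{1/p_j}=\tilde O(1). \tag{4}$$

*The deterministic cases.* If $\ell=0$, then $H_0=U_0$ and we are done. Suppose instead that $p_1=\dots=p_{k-1}=p$ is finite. The disjointness in Lemmas 4 and 5 gives $H_j^p=\sum_{T\in\mathcal T_j}T^p$ by induction. So $H_0$ is again computed exactly.

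*The general case.* We use the terms as a sampling distribution. For each query $q$ we call $\texttt{Estimate}(0,q)$.

> **Algorithm 1.** $\texttt{Estimate}(j,\bar x)$, for $\bar x=(x_0,\dots,x_j)$ and $j\le\ell$.
>
> 1. If $j=\ell$ or $U_j(\bar x)\in\{0,\infty\}$, return $U_j(\bar x)$.
> 2. Let $p=p_{j+1}$, $\ \mu(w)=\sum_{T\in\mathcal T_{j+1}}T(\bar x,w)^p$ and $Z=\sum_{w\in S_{j+1}}\mu(w)$.
> 3. Draw $w_1,\dots,w_M\in S_{j+1}$ independently from the distribution $\mu/Z$.
> 4. Return $\Big(\frac ZM\sum_{r=1}^M \texttt{Estimate}(j+1,(\bar x,w_r))^p/\mu(w_r)\Big)^{1/p}$.

By (4), any value returned in line 1 equals $H_j(\bar x)$. If line 2 is reached, then $0<Z<\infty$. Lemma 4 supplies the total $\sum_wT(\bar x,w)^p$ of each term, and hence $Z$. To draw a sample, choose a term in proportion to its total and then sample $w$ from that term. Thus $Z$, each sample and each value $\mu(w_r)$ cost $\tilde O(1)$ time.

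For $w$ drawn from $\mu/Z$, consider the random variable

$$X=Z\,H_{j+1}(\bar x,w)^p/\mu(w).$$

We have $U_{j+1}^p\le\mu\le n_{j+1}U_{j+1}^p$. By (4), $\mu$ vanishes only where $H_{j+1}$ does, so $\mathbb EX=H_j(\bar x)^p$. Also $Z/n_{j+1}\le X\le ZR^p$.

Call an invocation *good* if the mean of $X$ over its $M$ samples is within a factor $(1+\eta)^p$ of $\mathbb EX$. By the Chernoff bound, an invocation with any given arguments fails to be good with probability at most $2\exp(-\Omega(M/(n_{j+1}R^p)))$. There are at most $N(M+1)^k$ invocations. So for a suitable $M=\tilde O(1)$, all are good with probability at least $1-1/N$.

In that event, induction shows that each call at depth $j$ returns $H_j(\bar x)$ within a factor $(1+\eta)^{\ell-j}$. The total time is $\tilde O(N)$. ∎

Some dependence on $\Delta$ is necessary for black-box kernels. Take the points $10i$ and $10i+4^{-i}$ on a line, for $1\le i\le n$. Among their quadruples, the pair $(d(x_0,x_1),d(x_2,x_3))$ takes all $n^2$ values $(4^{-i},4^{-j})$. Distinguishing the zero kernel from a kernel supported around an unknown one of these values takes $\Omega(n^2)$ evaluations.

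Compared with the bound of Curtin et al. (2015), Theorem 1 applies to tuples of any fixed size. It needs neither a pruning rule nor a bound on $|R^*|$, and it has no imbalance term. It does concern approximation, whereas their nearest neighbor and range search algorithms are exact.

Several ingredients come from earlier work. Interaction lists are due to Greengard and Rokhlin (1987). The case $k=1$ follows from well-separated pair decompositions (Callahan and Kosaraju, 1995; Har-Peled and Mendel, 2006). The growing radii $\rho_t$ follow the pattern of Gaifman's (1982) locality theorem. Variable elimination is standard for aggregate queries (Abo Khamis et al., 2016), and Lemma 4 is closest to its use on sparse structures by Dvořák et al. (2013) and Toruńczyk (2020). There the relations are sparse. Here all pairs interact, and Lemma 3 takes the place of sparsity. Algorithm 1 is a weighted, recursive form of the estimator of Karp et al. (1989).

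## 5. Quadratic lower bound

The neighborhood of a point spans about $\log N$ scales, so it can store a bit vector of that length. We show that a word which is not tame can compare the vectors stored at two distant points.

We assume SETH for randomized algorithms and use two known consequences. For every $\delta>0$ there is a constant $C\ge1$ such that neither of the following problems can be solved in time $O(n^{2-\delta})$. In both, the input is $A_1,\dots,A_n,B_1,\dots,B_n\in\{0,1\}^m$ with $m\le C\log_2n$.

- **Orthogonal vectors** (Williams, 2005). Decide whether some $\langle A_i,B_{i'}\rangle$ is zero.
- **Gap inner product** (Rubinstein, 2018, proof of Theorem 4.1; see also Chen, 2018). Given $h>0$, distinguish $\max_{i,i'}\langle A_i,B_{i'}\rangle\ge h$ from $\max_{i,i'}\langle A_i,B_{i'}\rangle\le h/2$.

**Theorem 2.** *Assume SETH. For every word that is not tame and every $0<\gamma<1$, there are a kernel and an $\epsilon>0$ for which no algorithm finds an $\epsilon$-solution with probability $2/3$ in time $O(N^{2-\gamma})$. This holds even when $S$ is an arithmetic progression, which has expansion constant at most $3$ and aspect ratio $N-1$.*

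**Proof.** Since the word is not tame, there are indices $1\le a<b\le k-1$ such that either $p_a$ and $p_b$ have opposite signs, or they have the same sign with $p_a$ infinite and $p_b$ finite. Passing to reciprocals if necessary, assume $p_b>0$. Then one of the following holds:

$$\text{(i) } p_a<0,\qquad\qquad\text{(ii) } p_a=\infty\ \text{ and }\ p_b<\infty .$$

Take $C$ for $\delta=\gamma/2$. Fix a rational $\beta$ with $1<\beta\le2^{\gamma/(8C)}$, and an integer $M\geq 1$ with $1+1/M\le\beta^{1/10}$. Choose $\epsilon$ with $1+\epsilon\le\beta^{1/10}$. In case (ii), also require $(1+\epsilon)^{2p_b}<2$.

*The points.* For integers $e\ge0$, put $r_e=\lceil M\beta^e\rceil$, so that $M\beta^e\le r_e\le M\beta^{e+1/10}$. Put $L=r_{2m+1}=O(n^{\gamma/4})$ and $N=10L(n+1)$. Let $S=\{1,\dots,N\}$ with $d(x,y)=|x-y|/(3L)$. For $1\le i\le n$, let $o_i=10Li$, and call the interval $[o_i,o_i+L]$ *block $i$*. Define

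$$S_0=S_a=\{o_1,\dots,o_n\},\qquad S_b=\{1\}\cup\{o_i+r_{2j}:A_i[j]=1\},$$

$$S_k=\{o_i+r_{2j+B_i[j]}:1\le i\le n,\ 1\le j\le m\}.$$

All other sets are $\{1\}$, so their operators act as the identity.

*The kernel.* Write $u=d(x_0,x_b)$ and $v=d(x_a,x_k)$. Define

$$f=\begin{cases}0&\text{if }u>1,\\ t&\text{if }0<u,v\le1,\ t\in\{0,1\}\text{ and }|\log_\beta(v/u)-t|\le\frac13,\\ \text{the neutral value of }\bigoplus^{p_k}&\text{otherwise.}\end{cases}$$

This kernel does not depend on the vectors or on $n$.

*The value.* Let $\tilde d\approx_\epsilon d$ be arbitrary, and evaluate $u$ and $v$ with $\tilde d$. The true distance from $o_i$ to a point of block $i$ is at most $1/3$. Its distance to the point $1$ and to every other block is at least $3$. As $1+\epsilon<2$, the perturbation does not affect comparisons with $1$.

Fix $x_0=o_i$ and $x_a=o_{i'}$. If $x_b$ lies outside block $i$, then $f=0$ for every $x_k$, and the innermost aggregate is $0$.

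Otherwise $x_b=o_i+r_{2j}$ for some $j$ with $A_i[j]=1$. Points $x_k$ outside block $i'$ contribute the neutral value. For $x_k=o_{i'}+r_{2j'+B_{i'}[j']}$, the number $\log_\beta(v/u)$ is within $3/10$ of the integer $2(j'-j)+B_{i'}[j']$. This integer lies in $\{0,1\}$ exactly when $j'=j$. So one point contributes $B_{i'}[j]$ and all the others are neutral. The innermost aggregate is therefore $B_{i'}[j]$.

Aggregating over $x_b$ and $x_a$ gives

$$F_{\tilde d}(o_i)=\textstyle\bigoplus^{p_a}_{i'}\langle A_i,B_{i'}\rangle^{1/p_b}.$$

For $p_b=\infty$, the power is to be read as the indicator that the inner product is nonzero. The right side does not depend on $\tilde d$.

In case (i), this value is zero if and only if $A_i$ is orthogonal to some $B_{i'}$. An $\epsilon$-solution has the same zeros, so it decides orthogonal vectors. In case (ii), the largest output, raised to the power $p_b$, is within a factor $(1+\epsilon)^{p_b}<\sqrt2$ of the maximum inner product. This decides gap inner product.

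The instance is built in time $O(N+nm)$, and $N=O(n^{1+\gamma/4})$. A runtime of $O(N^{2-\gamma})$ would therefore solve the vector problem in time $O(n^{2-\gamma/2})$, a contradiction. ∎

One may also take $\beta=2$ and keep only the $O(nm)$ points that lie in some $S_i$. Then a single kernel and a single $\epsilon$ serve for all $\gamma$, on subsets of the line whose aspect ratio is polynomial in $N$, of degree depending on $\gamma$.

Theorems 1 and 2 together give the classification.

**Corollary 1.** *Assume SETH. A word admits $\epsilon$-solutions in randomized time $\tilde O(N)$, for all kernels and all fixed $\epsilon$ and $\lambda$, if and only if it is tame. For any other word, no exponent below two suffices for all kernels and accuracies.*

The lower bounds of Alman et al. (2020) for pairwise $N$-body sums use a dimension that grows with $N$. Here the dimension is one, and the hardness comes from the order of the operators. The form of Corollary 1 is closer to the classification of first-order graph properties by Bringmann et al. (2019).

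## 6. n-point correlation and multibody potentials

The higher-order problems most used in practice have a single repeated operator and a kernel that factors over pairs. This is the class of potentials studied by Lee et al. (2012). For it we can remove the logarithms and the aspect ratio.

Let $f_{ij}$ and $g_i$ take values in a commutative semiring with constant-time operations. Examples are the reals with $(+,\times)$ and the nonnegative reals with $(\max,\times)$. In this section we define $\tilde d$ using $\eta=\epsilon/3$, and *near* means $0$-near. Put $g_0=1$ and

$$\Phi(x_0)=\sum_{x_1,\dots,x_k\in S}\ \prod_{i=0}^k g_i(x_i)\prod_{0\le i<j\le k}f_{ij}\big(\tilde d(x_i,x_j)\big).$$

**Theorem 3.** *Given any explicit cover tree on $S$, all values $\Phi(q)$, $q\in S$, can be computed exactly and deterministically in time $(kD)^{O(k)}N$, where $D=\lambda^{O(\log(2/\epsilon))}$.*

**Proof.** By the packing bound, a node is near at most $D=\lambda^{1+\lceil\log_2\rho_0\rceil}$ nodes.

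*A recurrence.* A *placement* $u$ assigns a node $u_i$ to each index in a nonempty set $I\subseteq\{0,\dots,k\}$, with all nodes of the same scale. Its *edges* are the pairs $i<j$ in $I$ for which $u_i$ and $u_j$ are near, which includes the case $u_i=u_j$. It is *connected* if these edges connect $I$. Define

$$V(u)=\sum_{x_i\in\mathrm{cell}(u_i),\ i\in I}\ \prod_{i\in I}g_i(x_i)\prod_{ij\text{ an edge of }u}f_{ij}\big(\tilde d(x_i,x_j)\big).$$

Let $v$ range over the placements obtained by replacing every $u_i$ by one of its children. Each edge of $v$ is an edge of $u$. If $ij$ is an edge of $u$ but not of $v$, then all points below $v_i$ and $v_j$ separate at the scale of $v$. Their rounded distance is therefore $d(v_i,v_j)$ rounded down. Let $\phi(u,v)$ be the product of the resulting constants $f_{ij}$ over these lost edges. By distributivity,

$$V(u)=\sum_v\phi(u,v)\prod_{J\text{ a component of }v}V(v|_J). \tag{5}$$

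So only connected placements are ever needed.

*The traversal.* A *cluster* is a connected component of the nearness graph on the nodes of one scale. A connected placement lies in one cluster. Near nodes have near parents, so the children of the nodes of a cluster form a union of clusters. We traverse these clusters from the root, according to three rules.

- If the cluster is one node and its cell is one point $x$, stop. Its placements are *terminal*, with $V(u)=\prod_{i\in I}g_i(x)\prod_{i<j\text{ in }I}f_{ij}(0)$.
- Otherwise, if the cluster is one node with one child, use the explicit tree to jump to the next branching node below it. Every node on the way is a cluster by itself and has the same cell. So the values $V$ are unchanged, and we identify the corresponding placements.
- Otherwise, *expand* the cluster. Create its children and their near lists, split them into clusters, and recurse. Then evaluate (5) for its connected placements.

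Store each connected placement in a list at the node of its least index. It is determined by that node, the set $I$, a spanning tree of $I$, and one near neighbor for each tree edge. So each list has at most $2^{k+1}(k+1)^kD^k$ entries. The sum in (5) has at most $\lambda^{2(k+1)}$ summands. Expansion therefore costs $(kD)^{O(k)}$ per node, which also pays for the jumps and stops that follow it.

*Counting the expanded nodes.* A node in an expanded cluster has at least two children or is near another node. There are fewer than $N$ nodes of the first kind.

For the second kind, suppose that distinct $y,z\in C_s$ are near at scale $s$. Then $2^s<d(y,z)\le\rho_02^s$, so the pair $\{y,z\}$ is counted at no more than $1+\log_2\rho_0$ scales. Let $s^*\ge s$ be the largest scale at which both points are present, and charge the pair to one of them, say $y$, that is absent from $C_{s^*+1}$. Then $s^*$ is determined by $y$, and $z$ is near $y$ at scale $s^*$. So each point is charged at most $D$ pairs. There are thus $O(ND\log\rho_0)$ nodes of the second kind.

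*The individual outputs.* For a placement that contains the index $0$, let $V_q$ be the sum defining $V$, restricted to $x_0=q$. Then $\Phi(q)=V_q(u^*)$, where $u^*$ places all indices at the root. Let $J_0$ be the component of $v$ that contains $0$. The argument for (5) gives

$$V_q(u)=\sum_v\omega(u,v)\,V_q(v|_{J_0}),\qquad \omega(u,v)=\phi(u,v)\prod_{J\ne J_0}V(v|_J).$$

The weights $\omega$ do not depend on $q$. For each summand, draw an arc of weight $\omega(u,v)$ from $u$ to $v|_{J_0}$. One downward pass through this acyclic graph computes, for every placement $u$, the sum $P(u)$ of the weight products of all paths from $u^*$ to $u$. Unrolling the recurrence gives

$$\Phi(q)=\sum_u P(u)V(u),$$

where $u$ ranges over the terminal placements at $q$ that contain the index $0$. This pass obeys the same time bound as the first. ∎

The restriction to connected placements resembles the dynamic programs of Bonnet et al. (2021) for graphs of bounded twin-width. The downward pass is reverse accumulation (Baur and Strassen, 1983).

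Taking each $f_{ij}$ to be the indicator of a range gives the first part of the following corollary. Taking it to be a power, with $f_{ij}(0)=0$, gives the second.

**Corollary 2.** *Fix $n\ge2$, $\epsilon$ and $\lambda$. Given any cover tree on $S$, each of the following takes deterministic $O(N)$ time for all $x_0\in S$ together.*

*(a) Given ranges $[l_{ij},u_{ij}]$, count the $n$-tuples that start at $x_0$ and have their distances in these ranges. The count includes every tuple whose distances all lie in $[(1+\epsilon)l_{ij},\,u_{ij}/(1+\epsilon)]$. It excludes every tuple with a distance outside $[l_{ij}/(1+\epsilon),\,(1+\epsilon)u_{ij}]$.*

*(b) Given real numbers $\nu_{ij}$, compute the sum of $\prod_{i<j}d(x_i,x_j)^{-\nu_{ij}}$ over the $n$-tuples of distinct points that start at $x_0$, within a factor $(1+\epsilon)^{\sum|\nu_{ij}|}$.*

Part (a) covers the four-point example of Section 3, for which any partition into node combinations with constant kernel has quadratic size.

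## 7. Clustering and data depth

To apply Theorem 1 to a new problem, one only has to read off its word.

Suppose that we must choose $m$ centers among the data, for fixed $m$, to minimize a sum or a maximum of costs over the data. Let the cost of a point be any nonnegative function of its distances to the centers and of the distances between the centers. With a single dummy query, the word is $\min\cdots\min\sum$ or $\min\cdots\min\max$. Both are tame, so an $\epsilon$-solution for the optimal cost takes deterministic $\tilde O(N)$ time. Fast approximation schemes for particular objectives such as $k$-median already follow from coresets (Huang et al., 2018). Theorem 1 requires no monotonicity or other structure in the cost.

The lens depth of $q$ (Liu and Modarres, 2011) counts the pairs $(y,z)$ with $\max(d(q,y),d(q,z))<d(y,z)$. Its word is $\sum\sum$. An $\epsilon$-solution at all data points therefore takes deterministic $\tilde O(N)$ time, where direct evaluation is cubic.

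More generally, every word of length at most two is tame, so every problem about pairs or triples is covered. Hardness begins with quadruples. Of the 27 words of length three over $\{\sum,\min,\max\}$, exactly 12 are tame.

## 8. Conclusion

Under SETH, Theorems 1 and 2 classify the operator sequences of generalized $N$-body problems on data of bounded doubling constant. Tame words are near-linear for every kernel. All other words are essentially quadratic or worse, already on a line. For product kernels, Theorem 3 gives a linear bound of every order in which the shape of the cover tree plays no part.

Our constants grow exponentially with the order of the problem, and we make no claim about practical speed. We also leave two questions open. The first is whether the sampling in Theorem 1 can be removed for all tame words. The second is whether more words become tractable for kernels that vary slowly with the distances, since the hard kernels of Theorem 2 use thresholds.

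## References

- M. Abo Khamis, H. Q. Ngo and A. Rudra. FAQ: questions asked frequently. *PODS*, 2016.
- J. Alman, T. Chu, A. Schild and Z. Song. Algorithms and hardness for linear algebra on geometric graphs. *FOCS*, 2020.
- W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 1983.
- A. Beygelzimer, S. Kakade and J. Langford. Cover trees for nearest neighbor. *ICML*, 2006.
- É. Bonnet, C. Geniet, E. J. Kim, S. Thomassé and R. Watrigant. Twin-width III: max independent set, min dominating set, and coloring. *ICALP*, 2021.
- K. Bringmann, N. Fischer and M. Künnemann. A fine-grained analogue of Schaefer's theorem in P. *CCC*, 2019.
- P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 1995.
- L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *CCC*, 2018. arXiv:1802.02325.
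- R. R. Curtin, D. Lee, W. B. March and P. Ram. Plug-and-play dual-tree algorithm runtime analysis. *Journal of Machine Learning Research*, 2015. arXiv:1501.05222.
- Z. Dvořák, D. Král' and R. Thomas. Testing first-order properties for subclasses of sparse graphs. *Journal of the ACM*, 2013.
- Y. Elkin and V. Kurlin. Counterexamples expose gaps in the proof of time complexity for cover trees introduced in 2006. arXiv:2208.09447, 2022a.
- Y. Elkin and V. Kurlin. Paired compressed cover trees guarantee a near linear parametrized complexity for all $k$-nearest neighbors search in an arbitrary metric space. arXiv:2201.06553, 2022b.
- H. Gaifman. On local and non-local properties. *Proceedings of the Herbrand Symposium*, 1982.
- A. G. Gray. *Bringing Tractability to Generalized N-Body Problems in Statistical and Scientific Computation*. PhD thesis, Carnegie Mellon University, 2003.
- A. G. Gray and A. W. Moore. 'N-body' problems in statistical learning. *Advances in Neural Information Processing Systems 13*, 2001.
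- L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 1987.
- A. Gupta, R. Krauthgamer and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. *FOCS*, 2003.
- S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 2006.
- L. Huang, S. H.-C. Jiang, J. Li and X. Wu. $\varepsilon$-coresets for clustering (with outliers) in doubling metrics. *FOCS*, 2018.
- R. M. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 1989.
- D. Lee, A. Ozakin and A. G. Gray. Multibody multipole methods. *Journal of Computational Physics*, 2012. arXiv:1105.2769.
- Z. Liu and R. Modarres. Lens data depth and median. *Journal of Nonparametric Statistics*, 2011.
- A. W. Moore et al. Fast algorithms and efficient statistics: N-point correlation functions. *Mining the Sky*, 2001. arXiv:astro-ph/0012333.
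- O. H. E. Philcox and Z. Slepian. Efficient computation of $N$-point correlation functions in $D$ dimensions. *PNAS*, 2022. arXiv:2106.10278.
- P. Ram, D. Lee, W. B. March and A. G. Gray. Linear-time algorithms for pairwise statistical problems. *Advances in Neural Information Processing Systems 22*, 2009.
- A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018. arXiv:1803.00904.
- S. Toruńczyk. Aggregate queries on sparse databases. *PODS*, 2020.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.
- L. L. Zhang and U.-L. Pen. Fast $n$-point correlation functions and three-point lensing application. *New Astronomy*, 2005. arXiv:astro-ph/0305447.
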